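# Predetermined and Feedback Dithers: Worst-case Excitation Limits and Horizon-free Experiments for Model-free Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free trajectory optimizers such as DATA-DRIVEN PRONTO identify a time-varying linearization from a few dithered experiments, and assume that the data are rich at every time instant. This article studies how much richness can be guaranteed. We consider measured states and linearizations with $n$ states and $m$ inputs that are uniformly bounded, invertible, controllable in $\nu$ steps, and stable with time constant $\tau$. Fix an integer $q\ge2$ and run $qm\nu$ experiments of length $T$ with bounded dithers chosen in advance. We prove that the best worst-case value of the smallest singular value of the data lies between $e^{-C\Theta}$ and $Ce^{-c\Theta}$, where $\Theta=\min\{T^{1/q},\tau^{1/(q-1)}\}$. On an infinite horizon, random dithers obey the same limit. In contrast, an explicit model-free feedback dither guarantees a value that is independent of $T$ and, for fixed dimensions and $\nu$, inverse polynomial in $\tau$. It uses $n+m$ experiments, the minimum possible. Given a stabilizing tracking law and uniform smoothness and second-order conditions, the resulting optimizer converges locally, with rate, basin and disturbance tolerance independent of the horizon.

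## I. Introduction

When a machine repeats the same task, earlier runs can be used to improve the next one [3]. Borghesi, Sforni and Notarstefano [1] turn this idea into an optimal control method for unknown nonlinear systems. Their algorithm, DATA-DRIVEN PRONTO, perturbs the current trajectory in $L$ closed-loop experiments. It then fits a linear model at each time instant and takes a step of Hauser's projection operator method [2].

The attraction of the method is that $L$ may be comparable to the number $n+m$ of states and inputs, although there are $mT$ decision variables. This rests on the hypothesis that the dithers produce well-conditioned data at every instant [1, Assumption 4]. How to choose such dithers is left open [1, Remark 3], and so is the dependence of the guarantees on $T$.

This article asks whether a fixed number of experiments can excite an unknown system along an arbitrarily long trajectory. Two lines of work bear on this question.

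*Persistency of excitation.* For time-invariant linear systems, the fundamental lemma [4] gives a condition on the input alone that yields full-rank data for every controllable plant. Quantitative versions bound the smallest singular value of the data [5], [6], and [7] studies inputs that work for a whole class of plants. Van Waarde [8] showed that inputs chosen online can raise the rank at every step, and [9] gives an online design with a singular value guarantee under disturbances. Greedy designs also appear in [10], [11]. In all these works, samples from different instants are pooled to estimate one model. For time-varying systems a separate rank condition is needed at each instant, and [12], [13] impose it as a hypothesis on the data.

*Local models along trajectories.* Fitting time-varying models to randomly perturbed runs is an established technique [14]. Pfrommer et al. [15] prove polynomial sample bounds for such a scheme under measurement noise. Those bounds hold with high probability and depend on the horizon. To our knowledge, neither the worst-case limits of predetermined dithers nor a horizon-free design with $n+m$ experiments has been established for time-varying systems.

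*Article Contribution.* We work with measured states and with linearizations that are uniformly bounded, invertible, stable and controllable in $\nu$ steps.

1. We find the optimal worst-case excitation of bounded predetermined dithers, up to constants in the exponent, for every fixed number $L=qm\nu$ of experiments with $q\ge2$. It is exponentially small in $\min\{T^{1/q},\tau^{1/(q-1)}\}$, where $\tau$ is the closed-loop time constant. On an infinite horizon the same limit holds for random dithers.
2. We give a feedback dither that uses $n+m$ experiments and has no tuning parameter other than its amplitude. Its excitation level is independent of $T$ and inverse polynomial in $\tau$, with a large degree that depends on $n,m,\nu$. A tuned variant with $4(n+2m\nu)$ experiments gives, after the first $\nu$ steps, a bound polynomial in all parameters.
3. Under uniform smoothness and second-order conditions, and with a given stabilizing tracking law, we prove local convergence of DATA-DRIVEN PRONTO with this dither. No hypothesis on the data is needed, and no constant depends on $T$.

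Section II states the problem, and Section III gives the algorithm and the main results. Section IV proves them through intermediate lemmas. Section V works out a scalar example and Section VI concludes. The lemmas are proved in the Appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma_{\min}(Z)=\min_{|v|=1}|Z^\top v|$. For a sequence indexed by time, $\|\cdot\|_\infty$ is the largest Euclidean norm of its components. The same symbol denotes the induced operator norm. The first coordinate vector is $\mathbf e_1$, and $\mathbb B$ is the closed unit ball of $\mathbb R^L$. Time intervals consist of integers. Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line and never depend on $T$.

## II. Problem Setup and Preliminaries

### A. Optimal control by repeated experiments

Consider the plant
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad |w_t|\le\bar w .$$
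The map $f$ is unknown and the state is measured exactly. The disturbance is arbitrary and may change between runs. The setting of [1] is $\bar w=0$.

A *curve* is any $\eta=(x_0,\dots,x_T,u_0,\dots,u_{T-1})$. Let $h(\eta)$ stack $x_0-x_{\rm init}$ and the vectors $x_{t+1}-f(x_t,u_t)$. For a known cost $\ell$, the problem is
$$\min_\eta\ \ell(\eta)=\sum_{t=0}^{T-1}\ell_t(x_t,u_t)+\ell_T(x_T)\quad\text{subject to}\quad h(\eta)=0. \tag{1}$$

As in [1], we are given a tracking law $\pi$ with $\pi(\alpha,\mu,\alpha,t)=\mu$. A *run* with reference curve $(\alpha,\mu)$ starts at $x_{\rm init}$ and applies $u_t=\pi(\alpha_t,\mu_t,x_t,t)$.

Given a run $(x,u)$ and an amplitude $\delta>0$, the $j$-th *experiment* is
$$\hat x^j_0=x_{\rm init}+\delta y^j_0,\qquad \hat u^j_t=\pi(x_t,\,u_t+\delta d^j_t,\,\hat x^j_t,\,t), \tag{2}$$
where $|y_0^j|\le1$ and $|d^j_t|\le1$. Set $y^j_t=(\hat x^j_t-x_t)/\delta$ and $z^j_t=(y^j_t,d^j_t)$. Collect these vectors, for $j=1,\dots,L$, as the columns of $Y_t$, $D_t$ and $Z_t$. To first order and without disturbances,
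$$Y_{t+1}=A_tY_t+B_tD_t,\qquad Z_t=\begin{bmatrix}Y_t\\ D_t\end{bmatrix}, \tag{3}$$
where $K_t=\partial_x\pi$, $B_t=\partial_uf$ and $A_t=\partial_xf+B_tK_t$ are evaluated along the run. We call $(A_t,B_t)$ the closed-loop linearization.

### B. The excitation problem

Fix an integer $\nu$ with $m\nu\ge n$ and a number $a\ge4$. Write $\Phi(t,s)=A_{t-1}\cdots A_s$, with $\Phi(t,t)=I$. In the excitation problem we allow $T=\infty$ and $\tau\in[1,\infty]$, provided that $\bar\tau:=\min\{T,\tau\}$ is finite.

**Definition 1 (System class).** The class $\mathcal S(\tau)$ consists of the sequences $(A_t,B_t)_{0\le t<T}$ such that

- (S1) $\|A_t^{-1}\|\le a$ and $\|B_t\|\le a$;
- (S2) $\|\Phi(t,s)\|\le a\,e^{-(t-s)/\tau}$ for $t\ge s$;
- (S3) $\sigma_{\min}\big([\Phi(t,t-\nu+1)B_{t-\nu},\ \dots,\ B_{t-1}]\big)\ge1/a$ for $t\ge\nu$.

**Definition 2 (Excitation level).** The *level* of a batch of experiments is $\inf_{t<T}\sigma_{\min}(Z_t)$. A *predetermined dither* is a fixed choice of $Y_0,D_0,D_1,\dots$ with columns of norm at most one. The best level that such a dither can guarantee for (3) is
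$$s^\star(L,T,\tau)=\sup_{\text{dithers}}\ \inf_{\mathcal S(\tau)}\ \inf_{t<T}\ \sigma_{\min}(Z_t).$$

**Remark 1 (Meaning of the level).** Every member of $\mathcal S(\tau)$ arises from a smooth time-invariant plant. Take $\pi(\alpha,\mu,x,t)=\mu$ and nominal states far apart, and let $f$ be affine with matrices $(A_t,B_t)$ around the $t$-th nominal point. Without disturbances, the recorded deviations are then exactly $\delta Z_t$.

Suppose that $|Z_t^\top v|=\varepsilon$ for a unit vector $v$. Adding $\mathbf e_1v^\top$ to $[A_t\ B_t]$ changes each recorded successor state by at most $\delta\varepsilon$. A disturbance of that size therefore hides a unit change of the Jacobian from every estimator. For this reason we use $\sigma_{\min}$ instead of the condition number used in [1], which ignores the size of the data.

Two elementary facts will be used throughout. First, fix $t$ and $v=(\xi,\omega)\in\mathbb R^n\times\mathbb R^m$, and define the *adjoint sequence*
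$$\lambda_s=\Phi(t,s)^\top\xi,\qquad \omega_s=B_s^\top\lambda_{s+1}\ \ (s<t),\qquad\omega_t=\omega .$$
Then (3) and (S3) give
$$Z_t^\top v=Y_0^\top\lambda_0+\sum_{s=0}^tD_s^\top\omega_s,\qquad \sum_{i=s-\nu}^{s-1}|\omega_i|^2\ge\frac{|\lambda_s|^2}{a^2}\quad(\nu\le s\le t). \tag{4}$$

Second, consider the perturbed recursion
$$y^j_{t+1}=A_ty^j_t+B_td^j_t+r^j_t,\qquad |r^j_t|\le\bar r\le1. \tag{5}$$
By (S1) and (S2),
$$|z^j_t|\le 1+a+2a(a+1)\bar\tau\le3a^2\bar\tau. \tag{6}$$

## III. Feedback-dithered PRONTO

### A. The algorithm

Put $p=n+m$. We run $p$ experiments one after another, with $Y_0=[I_n\ 0]$.

**Feedback rule.** At time $t$ of experiment $j$, let $P$ be the orthogonal projector onto the orthogonal complement of $\operatorname{span}\{z^1_t,\dots,z^{j-1}_t\}$. Let $d$ be a unit vector maximizing $|P(0,d)|$. After measuring $y^j_t$, apply $d^j_t=\pm d$, with the sign chosen so that $\langle P(y^j_t,0),P(0,d^j_t)\rangle\ge0$. This ensures
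$$|Pz^j_t|\ \ge\ \max_{|d|=1}|P(0,d)|. \tag{7}$$

The direction $d$ depends only on earlier experiments, so only a sign is computed in real time. The rule is a quantitative relative of the rank-increasing rule in [8], applied across experiments at each instant.

**Algorithm 1.** Start from a run $\eta^0$. For $k=0,1,\dots$, repeat the following steps.

- **Step L1.** Perform $n+m$ experiments (2) about $\eta^k$, with amplitude $\delta_k$ and the feedback rule. Let $\Delta X_t$ and $\Delta U_t$ collect the deviations of their states and inputs from $\eta^k$.
- **Step L2.** Estimate the Jacobian of $f$ at time $t$ by $\Delta X_{t+1}\begin{bmatrix}\Delta X_t\\ \Delta U_t\end{bmatrix}^{-1}$. Let $\hat H^k$ be the resulting estimate of the Jacobian of $h$.
- **Step O1.** Let $\hat\zeta^k$ minimize $\frac12\zeta^\top\nabla^2\ell(\eta^k)\zeta+\nabla\ell(\eta^k)^\top\zeta$ subject to $\hat H^k\zeta=0$.
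- **Step O2.** Let $\eta^{k+1}$ be a run with reference $\eta^k+\gamma\hat\zeta^k$.

Apart from Step L1, this is the algorithm of [1].

### B. Main results

In the first two theorems, the constants depend only on $n,m,\nu,a$ and, in Theorem 1, on $q$.

**Theorem 1 (Predetermined dithers).** *Let $L=qm\nu$ with $q\ge2$ an integer, and let $\Theta=\min\{T^{1/q},\tau^{1/(q-1)}\}$.*

*(i) It holds that*
$$e^{-C\Theta}\ \le\ s^\star(L,T,\tau)\ \le\ Ce^{-c\Theta}.$$

*(ii) Let $T=\infty$. For every probability distribution on predetermined dithers, there is a system in $\mathcal S(\tau)$ for which the level is at most $Ce^{-c\Theta}$ almost surely.*

Adding zero columns shows that the upper bounds hold for every $L\le qm\nu$. Part (i) is a worst-case statement, so it does not contradict high-probability guarantees for random dithers on a finite horizon. Part (ii) limits what such guarantees can retain as the horizon grows.

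**Theorem 2 (Feedback dithers).** *Let the data obey (5) for a system in $\mathcal S(\tau)$.*

*(i) There is $c>0$ such that, with $s_0=c\,\bar\tau^{-p^{\nu+1}}$ and $\bar r\le s_0$, the feedback rule with $p=n+m$ experiments gives*
$$\sigma_{\min}(Z_t)\ge s_0\qquad\text{for all }t<T.$$

*(ii) Let $p'=n+2m\nu$. There is a deterministic feedback dither with $4p'$ experiments, using only the measurements and the values of $\nu,a,\bar\tau$, such that*
$$\sigma_{\min}(Z_t)\ge\frac1{18a^6\bar\tau\sqrt{\nu p'}}-3a\nu\sqrt{p'}\,\bar r\qquad\text{for all }\nu\le t<T.$$

Since $Z_t$ has $n+m$ rows, the number of experiments in (i) is minimal.

For the convergence result, let $T$ be finite and let $\eta^\star$ be a local solution of (1). Let $H$ be the Jacobian of $h$ at $\eta^\star$, and let $\boldsymbol\lambda^\star$ be the multiplier, so that $\nabla\ell(\eta^\star)+H^\top\boldsymbol\lambda^\star=0$. Put
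$$Q=\nabla^2\ell(\eta^\star),\qquad W=\nabla^2\big(\ell+\boldsymbol\lambda^{\star\top}h\big)(\eta^\star).$$
Fix $\Lambda\ge1$.

**Assumption 1 (Smoothness).** For every $t$, the maps $f$, $\ell_t$ and $\pi(\cdot,t)$ are $C^3$ within distance $1/\Lambda$ of their arguments along $\eta^\star$. There, their derivatives of orders one to three are bounded by $\Lambda$.

**Assumption 2 (Tracking and controllability).** The closed-loop linearization along $\eta^\star$ belongs to $\mathcal S(\tau)$ with $\tau<\infty$.

**Assumption 3 (Second-order condition).** It holds that $Q\succeq\Lambda^{-1}I$, and $\zeta^\top W\zeta\ge\Lambda^{-1}|\zeta|^2$ for all $\zeta\in\ker H$.

**Theorem 3 (Horizon-free local convergence).** *Let Assumptions 1–3 hold. There is $\gamma^\star>0$, depending only on $n,m,\nu,a,\tau,\Lambda$, with the following property. For each $\gamma\in(0,\gamma^\star]$ there are $c,C>0$ and $\varrho\in(0,1)$, depending only on these quantities and $\gamma$, such that if*
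$$\|\eta^0-\eta^\star\|_\infty\le c\qquad\text{and}\qquad\epsilon_k:=\delta_k+\bar w/\delta_k\le c\quad\text{for all }k,$$
*then Algorithm 1 is well defined and*
$$\|\eta^k-\eta^\star\|_\infty\le C\varrho^k\|\eta^0-\eta^\star\|_\infty+C\sum_{j<k}\varrho^{k-1-j}\epsilon_j .$$

For $\bar w=0$, geometrically decreasing amplitudes give accuracy $\varepsilon$ at every instant after $O(\log(1/\varepsilon))$ iterations. Each iteration operates the plant $n+m+1$ times. For small $\bar w>0$, the choice $\delta_k=\sqrt{\bar w}$ gives an ultimate error $O(\sqrt{\bar w})$. The proof also establishes the conditioning bound assumed in [1], with a constant independent of $T$.

## IV. Algorithm Analysis

We first state the lemmas behind the three theorems, and then combine them.

### A. Predetermined dithers

Let $\theta=1/(4\nu^2)$. Let $E_s\in\mathbb R^{m\nu\times m}$ consist of $\nu$ square blocks, with $I_m$ in position $s\bmod\nu$ and zeros elsewhere.

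A *frame system* starts from a matrix $F_0\in\mathbb R^{n\times m\nu}$ with orthonormal rows and has the form
$$A_s=\kappa_sI,\qquad B_s=F_sE_s+\mathbf e_1\beta_s^\top,\qquad F_{s+1}=F_sO_s .$$
Here $\kappa_s\in[e^{-\theta},1]$, $|\beta_s|\le\theta$, and $O_s$ is orthogonal. If $\nu\ge2$, we also require $\|O_s-I\|\le\theta$. The next lemma shows that these simple systems suffice to defeat any predetermined dither.

**Lemma 1.** *Let $L=qm\nu$ with $q\ge2$.*

*(i) If $\tau\ge2\nu$ and $\rho=e^{-1/\tau}$, then $(\rho A_s,\rho B_s)\in\mathcal S(\tau)$ for every frame system.*

*(ii) Let $S\ge1$, let $F_0$ and $Y_0$ be arbitrary, and let $D_0,\dots,D_{S-1}$ have columns of norm at most one. There are a frame system starting from $F_0$ and a time $t<S$ such that*
$$\sigma_{\min}(Z_t)\le C(1+\|Y_0\|)\exp(-cS^{1/q}).$$

The proof is in Appendix A. The matching dither is constructed in Appendix B.

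**Lemma 2.** *Let $L=qm\nu$ with $q\ge2$. If $T<\infty$, some predetermined dither has level at least $\exp(-CT^{1/q})$ on all of $\mathcal S(\tau)$. If $\tau<\infty$, some predetermined dither has level at least $\exp(-C\tau^{1/(q-1)})$ on all of $\mathcal S(\tau)$, for every $T$.*

### B. Feedback dithers

The feedback rule cannot choose the states. It does ensure that a vector nearly orthogonal to the data has a small input component, however degenerate the states are.

**Lemma 3.** *Let the columns of $Z\in\mathbb R^{p\times p}$ satisfy (7), and let $R\ge\max\{1,\|Z\|\}$. Then every $v=(\xi,\omega)$ with $|v|\le1$ satisfies*
$$|\omega|\le2R\,\big(|Z^\top v|/R\big)^{1/p}.$$

The proof is in Appendix C.

### C. Estimates uniform in the horizon

Constants in this subsection are as in Theorem 3.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $A_t,B_t,K_t$ be evaluated along $\eta^\star$. Let $(\alpha,\mu)$ be a curve with $\|(\alpha,\mu)-\eta^\star\|_\infty\le\Delta$, and drive the plant by $u_t=\pi(\alpha_t,\mu_t+g_t,x_t,t)$. Put $\tilde x_t=x_t-\alpha_t$ and $o_t=f(\alpha_t,\mu_t)+w_t-\alpha_{t+1}$.*

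*Suppose that $|\tilde x_0|,|g_t|,|o_t|\le\chi$ for all $t$, and that $\Delta+\chi\le c$. Then $|\tilde x_t|\le C\chi$ and*
$$\begin{aligned}u_t-\mu_t&=K_t\tilde x_t+g_t+O((\Delta+\chi)\chi),\\ \tilde x_{t+1}&=A_t\tilde x_t+B_tg_t+o_t+O((\Delta+\chi)\chi).\end{aligned}$$

**Lemma 5.** *Let Assumptions 1–3 hold and put $\mathcal M=\begin{bmatrix}Q&H^\top\\H&0\end{bmatrix}$. Then $\|\mathcal M^{-1}\|_\infty$, $\|\boldsymbol\lambda^\star\|_\infty$ and $\|W\|_\infty$ are at most $C$.*

*Let $[N\ N']$ be the first block row of $\mathcal M^{-1}$. There is $\gamma^\star\in(0,1]$ such that, for $\gamma\in(0,\gamma^\star]$, the matrix $\Xi=(I-\gamma NW)NQ$ satisfies $\|\Xi^j\|_\infty\le C\varrho_0^j$ for some $\varrho_0\in(0,1)$. Neither $\gamma^\star$ nor $\varrho_0$ depends on $T$.*

The proofs are in Appendices D and E. Lemma 5 rests on the decay of inverses of banded matrices [17], in the spirit of [18].

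### D. Proof of Theorem 1

The lower bound in (i) is Lemma 2. For the upper bounds we may assume that $\tau$ exceeds a large constant. Otherwise $\Theta$ is bounded, and $\sigma_{\min}(Z_0)\le\|D_0\|\le\sqrt L$ suffices.

*I) Deterministic dithers.* Let $\rho=e^{-1/\tau}$ and $S\le T$. Apply Lemma 1(ii) to $\tilde Y_0=\rho^SY_0$ and $\tilde D_s=\rho^{S-s}D_s$. This gives a frame system $(A_s,B_s)$ with data $\tilde Z_s$.

The system $(\rho A_s,\rho B_s)$ lies in $\mathcal S(\tau)$. By induction on $s$, the original dither produces on it the data $Z_s=\rho^{s-S}\tilde Z_s$. Hence, for some $t<S$,
$$\sigma_{\min}(Z_t)\le C(1+\|Y_0\|)\exp\big(S/\tau-cS^{1/q}\big). \tag{8}$$
Choose $S=\min\{T,\lfloor(c\tau/2)^{q/(q-1)}\rfloor\}$. Then $S/\tau\le\frac c2S^{1/q}$, and $S^{1/q}$ is at least a constant multiple of $\Theta$. This proves (i).

*II) Random dithers.* Round $S$ down to a multiple of $\nu$ and split time into windows of length $S$. For a frame system scaled by $\rho$, (6) gives $\|Y_t\|\le C\tau$ at the start of each window.

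By (8), some choice of the parameters $(\kappa_s,\beta_s,O_s)$ on the window gives $\sigma_{\min}(Z_t)\le C\tau e^{-c\Theta}$ at one of its instants. This holds for every dither, initial frame and initial state matrix. All these objects range over compact sets, and the data depend continuously on them. After doubling $C$, the choice can therefore always be made from one finite set $\mathcal N$.

Draw the parameters of each window independently and uniformly from $\mathcal N$. The concatenation is a scaled frame system, so it lies in $\mathcal S(\tau)$. For any fixed dither, each window attains the bound with conditional probability at least $1/|\mathcal N|$. Thus some window attains it almost surely.

By Fubini's theorem, there is one system for which the bound is attained for almost every dither. The factor $\tau=\Theta^{q-1}$ is absorbed by changing $c$ and $C$. ∎

### E. Proof of Theorem 2

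*I) The rule with $n+m$ experiments.* Let $R=3a^2\bar\tau\sqrt p$, so that $\|Z_s\|\le R$ by (6). Fix $t$ and $v=(\xi,\omega)$ with $|v|=1/(2a^2)$. Its adjoint sequence $v_s=(\lambda_s,\omega_s)$ satisfies $|v_s|\le1$. Define
$$\varepsilon_s=\max\{|Z_s^\top v_s|/R,\ \bar r\}\le1 .$$
By (5),
$$Z_{s-1}^\top v_{s-1}=Z_s^\top v_s-D_s^\top\omega_s-[r^1_{s-1},\dots,r^p_{s-1}]^\top\lambda_s .$$
Lemma 3 gives $|\omega_s|\le2R\varepsilon_s^{1/p}$. Since $\|D_s\|\le\sqrt p\le R$,
$$\varepsilon_{s-1}\le2\varepsilon_s+2\sqrt p\,\varepsilon_s^{1/p}\le4\sqrt p\,\varepsilon_s^{1/p}.$$
As $p\ge2$, iteration yields $\varepsilon_{t-i}\le16p\,\varepsilon_t^{1/p^i}$. Consequently
$$|\omega_s|+|Z_s^\top v_s|\le CR\,\varepsilon_t^{1/p^{\nu+1}}\qquad\text{for }\max\{0,t-\nu\}\le s\le t. \tag{9}$$

If $t\ge\nu$, the inequality in (4) bounds $|\xi|$ by a constant times the right side of (9). If $t<\nu$, we use $Y_0=[I\ 0]$ to write $|\lambda_0|=|Z_0^\top v_0-D_0^\top\omega_0|$. Then $|\xi|\le a^\nu|\lambda_0|$ gives the same conclusion.

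In both cases $1/(2a^2)\le CR\,\varepsilon_t^{1/p^{\nu+1}}$. Hence $\varepsilon_t\ge c_1\bar\tau^{-p^{\nu+1}}$, with $c_1\le1$ independent of $\bar r$. Let $s_0$ be half of this bound. If $\bar r\le s_0$, then $\varepsilon_t=|Z_t^\top v|/R$, and (i) follows.

*II) The variant with $4p'$ experiments.* This part uses the standard determinant potential, as in [16].

Use two groups of $2p'$ experiments, all with $y_0^j=0$. The first group makes decisions at the even multiples of $\nu$. The second makes them at the odd multiples, and applies no dither before time $\nu$.

At a decision time $s$, experiment $j$ of the group chooses the unit vector $\mathbf d=(d_s^j,\dots,d^j_{s+2\nu-1})$ that maximizes $\psi_j^\top G_{j-1}^{-1}\psi_j$, where
$$\psi_j=(y^j_s,\mathbf d),\qquad G_j=\varsigma I+\sum_{i\le j}\psi_i\psi_i^\top,\qquad\sqrt\varsigma=\frac1{18\nu a^8\bar\tau\sqrt{3p'}} .$$
Dithers beyond the horizon are not applied.

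Let $G=G_{2p'}$, and let $1/\sigma$ be the norm of the dither block of $G^{-1}$. Both signs of $\mathbf d$ are available and $G_{j-1}\preceq G$, so $\psi_j^\top G_{j-1}^{-1}\psi_j\ge1/\sigma$. Also $|\psi_j|\le3a^2\bar\tau$, as in (6). Therefore
$$\sigma^{-2p'}\le\prod_{j=1}^{2p'}\big(1+\psi_j^\top G_{j-1}^{-1}\psi_j\big)=\frac{\det G}{\varsigma^{p'}}\le\Big(\frac{3p'(3a^2\bar\tau)^2}{\varsigma}\Big)^{p'} .$$
With our choice of $\varsigma$, this gives $\sigma\ge6\nu a^6\varsigma$. By the Schur complement formula, $\mathbf v^\top G\mathbf v\ge\sigma|\mathbf v_2|^2$ for every vector $\mathbf v$ with dither component $\mathbf v_2$.

Now take $t\ge\nu$ and a unit vector $v$. Let $s$ be the largest multiple of $\nu$ not exceeding $t-\nu$, and consider the group that decides at $s$. Put $\mathbf v=(\lambda_s,\omega_s,\dots,\omega_t,0,\dots,0)\in\mathbb R^{p'}$. Then $|\mathbf v|^2\le3\nu a^4$, and $|\mathbf v_2|\ge1/a$ by (4). Hence
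$$\sum_j(\psi_j^\top\mathbf v)^2\ge\frac\sigma{a^2}-3\nu a^4\varsigma\ge3\nu a^4\varsigma=\big(18a^6\bar\tau\sqrt{\nu p'}\big)^{-2}.$$
By (5), $|v^\top z^j_t-\psi_j^\top\mathbf v|\le2\nu a\bar r$ for each of the $2p'$ experiments in the group. The triangle inequality proves (ii). ∎

### F. Proof of Theorem 3

Write $\tilde\eta=\eta^k-\eta^\star$, $\Delta=\|\tilde\eta\|_\infty$, $\delta=\delta_k$ and $\epsilon=\epsilon_k$. Suppose that $\Delta+\epsilon$ is below a small constant. In particular, $2\bar w\le\delta\le1$ and $\bar w\le\epsilon$. Estimates for sequences and operators are in $\|\cdot\|_\infty$.

*I) Identification error.* Apply Lemma 4 with reference $\eta^k$, $g_t=\delta d^j_t$ and $\chi=\delta$, noting that $|o_t|\le2\bar w$. The normalized data obey (5) for the linearization along $\eta^\star$, with $\bar r=O(\Delta+\epsilon)$. Theorem 2(i) then gives $\sigma_{\min}(Z_t)\ge c$.

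Lemma 4 also gives
$$\begin{bmatrix}\Delta X_t\\ \Delta U_t\end{bmatrix}=\delta\left(\begin{bmatrix}I&0\\K_t&I\end{bmatrix}Z_t+O(\Delta+\delta)\right).$$
All singular values of this matrix therefore lie in $[c\delta,C\delta]$. The true Jacobian of $f$ along $\eta^k$ fits the data with residual $O(\delta^2+\bar w)$. Hence $\hat H^k$ differs from the Jacobian of $h$ at $\eta^k$ by $O(\epsilon)$.

*II) One iteration.* Since $\nabla^2\ell(\eta^k)\succ0$, Step O1 has a unique solution. With multiplier $\hat{\boldsymbol\lambda}$, its optimality system can be written as
$$\begin{bmatrix}\nabla^2\ell(\eta^k)&\hat H^{k\top}\\ \hat H^k&0\end{bmatrix}\begin{bmatrix}\hat\zeta^k\\ \hat{\boldsymbol\lambda}-\boldsymbol\lambda^\star\end{bmatrix}=-\begin{bmatrix}\nabla\ell(\eta^k)+\hat H^{k\top}\boldsymbol\lambda^\star\\0\end{bmatrix}.$$
The matrix is $\mathcal M+O(\Delta+\epsilon)$. By stationarity of $\eta^\star$, we have $\nabla\ell(\eta^k)+\hat H^{k\top}\boldsymbol\lambda^\star=W\tilde\eta+O(\Delta^2+\epsilon)$. Lemma 5 yields
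$$\hat\zeta^k=-NW\tilde\eta+O(\Delta^2+\epsilon).$$

Since $\hat H^k\hat\zeta^k=0$ and $\|h(\eta^k)\|_\infty\le\bar w$, Taylor's formula gives $h(\eta^k+\gamma\hat\zeta^k)=O(\Delta^2+\epsilon)$. By Lemma 4 with $g_t=0$, the new run differs from its reference by $O(\Delta^2+\epsilon)$.

Finally, $NQ+N'H=I$ and $H\tilde\eta=O(\Delta^2+\bar w)$, so $\tilde\eta=NQ\tilde\eta+O(\Delta^2+\epsilon)$. Altogether,
$$\eta^{k+1}-\eta^\star=\Xi\tilde\eta+O(\Delta^2+\epsilon).$$

*III) Convergence.* Define $V(\zeta)=\sup_{j\ge0}\varrho_0^{-j}\|\Xi^j\zeta\|_\infty$. By Lemma 5, this is a norm with $\|\zeta\|_\infty\le V(\zeta)\le C\|\zeta\|_\infty$ and $V(\Xi\zeta)\le\varrho_0V(\zeta)$. For $V_k=V(\eta^k-\eta^\star)$, Step II gives
$$V_{k+1}\le(\varrho_0+CV_k)V_k+C\epsilon_k .$$
Put $\varrho=(1+\varrho_0)/2$. If $V_0$ and all $\epsilon_k$ are small enough, induction keeps $V_k$ in the range where Steps I and II apply and $\varrho_0+CV_k\le\varrho$. Iterating $V_{k+1}\le\varrho V_k+C\epsilon_k$ completes the proof. ∎

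## V. Example

Consider the scalar systems
$$y_{t+1}=A_ty_t+B_td_t,\qquad\tfrac34\le A_t\le1,\qquad\tfrac34\le|B_t|\le\tfrac54 .$$
They include all frame systems with $n=m=\nu=1$. By Lemma 1, any $L\ge2$ predetermined experiments have level at most $C\exp(-cT^{1/L})$ on one of them, where $c$ and $C$ depend on $L$.

The feedback rule uses two experiments, with $Y_0=[1\ 0]$. It may take $d^1_t=1$. It then chooses $d^2_t=\pm1$ so that
$$|\det Z_t|=|y^1_td^2_t-y^2_t|=|y^1_t|+|y^2_t|=:\sigma_t .$$
Since $\|Z_t\|^2\le\sigma_t^2+2$, we have $\sigma_{\min}(Z_t)\ge\sigma_t/\sqrt{\sigma_t^2+2}$. There are two cases.

- If $\sigma_t\le\frac12$, then $\sigma_{t+1}\ge|y^1_{t+1}|\ge\frac34-\frac12=\frac14$.
- If $\sigma_t\ge\frac12$, then $\sigma_{\min}(Z_t)\ge\frac13$, so $\sigma_{t+1}\ge|Z_t^\top(A_t,B_t)|\ge\frac14$.

As $\sigma_0=1$, it follows that $\sigma_t\ge\frac14$ for all $t$. Two feedback experiments thus keep the level above $1/6$ on every such system and every horizon.

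## VI. Conclusions

For uniformly bounded, invertible, stable and controllable linearizations, a fixed number of predetermined experiments suffers a stretched-exponential worst-case loss of excitation. We determined the exponent when that number is a multiple of $m\nu$ and at least $2m\nu$. A feedback dither avoids this loss with $n+m$ experiments. Under Assumptions 1–3, it makes the local convergence of DATA-DRIVEN PRONTO uniform in the horizon.

The exact exponent for other numbers of experiments remains open. So does the question of whether $n+m$ experiments can give a level polynomial in all parameters. Our lower bound on the loss does not cover dithers that are redesigned between experiments.

## VII. Appendix

### A. Proof of Lemma 1

For (i), take $t-\nu\le s<t$. The scalar factor in $\Phi(t,s+1)$ lies in $[1-(\nu-1)\theta,1]$, and $\|F_s-F_{t-1}\|\le(\nu-1)\theta$. Hence
$$\|\Phi(t,s+1)B_s-F_{t-1}E_s\|\le2\nu\theta .$$
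The matrix in (S3) is thus within $2\nu^{3/2}\theta\le\frac12$ of $F_{t-1}[E_{t-\nu},\dots,E_{t-1}]$, which has orthonormal rows. After scaling by $\rho$, its smallest singular value is at least $\rho^\nu/2\ge\frac14$. Conditions (S1) and (S2) are immediate.

We prove (ii) in three steps. We first find nested intervals in which later dithers can be cancelled by small multiples of earlier ones. A dimension count then gives a linear relation among the dithers. Finally, we realize this relation as the adjoint sequence of a frame system.

*I) Nested intervals.* Let $\Gamma=c_0S^{1/q}$ and $\varepsilon=e^{-\Gamma}$, with $c_0$ a small constant chosen below. We may assume $\Gamma\ge2+2\log S$, since otherwise $S$ is bounded and the claim is trivial. Put
$$G_1=\lceil4/\theta\rceil,\qquad G_2=\lceil\Gamma/\theta\rceil+1,\qquad N=1+\left\lfloor\frac{L\log(1+\sqrt L\,S/\varepsilon)}{\log(1+\theta/q)}\right\rfloor .$$
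All three are at most $C\Gamma$, with $C$ independent of $c_0$. Define the lengths $S_q=G_1+G_2+1$ and $S_j=G_1+G_2+NS_{j+1}$ for $j<q$. Then $S_1\le(C\Gamma)^q\le S$ if $c_0$ is small enough.

For a set $I\subset[0,S)$ of instants, let
$$\mathcal Z(I)=\Big\{\sum_{s\in I}D_s^\top b_s:\ |b_s|\le1\Big\}\subset\sqrt L\,S\,\mathbb B .$$
This set is compact, convex and symmetric.

We use the following fact. If $\mathcal C$ is a symmetric convex body and $z\notin\vartheta\mathcal C$, then
$$\operatorname{vol}(\mathcal C+[-z,z])\ge(1+\vartheta)\operatorname{vol}\mathcal C. \tag{10}$$
Indeed, every chord of $\mathcal C$ parallel to $z$ is shorter than $2|z|/\vartheta$, and the sum lengthens it by $2|z|$.

Set $J_1=[0,S_1)$. Given an interval $J_j$ of length $S_j$, call its first $G_1$ instants the *turn* and the next $G_2$ instants the *ramp*. For $j<q$, split the remainder into $N$ consecutive intervals of length $S_{j+1}$. One of them, which we call $J_{j+1}$, satisfies
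$$\mathcal Z(J_{j+1})\subset\frac\theta q\big(\mathcal Z(\Pi_j)+\varepsilon\mathbb B\big), \tag{11}$$
where $\Pi_j$ is the union, possibly empty, of those among the $N$ intervals that precede it.

Otherwise we could apply (10) $N$ times, starting from $\varepsilon\mathbb B$. This would give $(1+\theta/q)^N\varepsilon^L\le(\varepsilon+\sqrt L\,S)^L$, contrary to the choice of $N$.

Let $t$ be the last instant of $J_q$, and put $\Pi_q=\emptyset$. Let $I_j\subset J_j$ be the union of the turn of $J_j$, its ramp, and $\Pi_j$. The intervals $I_1,\dots,I_q$ are consecutive and partition $[0,t)$.

*II) A linear relation.* Define $\varphi_s=0$ on the turns and $\varphi_s=1$ on the sets $\Pi_j$. On each ramp, let $\varphi_s$ take the successive values $e^{-\theta(G_2-1)},\dots,e^{-\theta},1$. The first of these is at most $\varepsilon$.

Consider the equation
$$\sum_{j=1}^q\sum_{s\in I_j}\varphi_sD_s^\top E_s^\top P_j+D_t^\top\omega=0 \tag{12}$$
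in the unknowns $P_j\in\mathbb R^{m\nu}$ and $\omega\in\mathbb R^m$. It consists of $L$ homogeneous linear equations in $L+m$ unknowns. Choose a solution with $\max\{|P_1|,\dots,|P_q|,|\omega|\}=1$.

*III) Realization.* Put $M_0=\varepsilon$ and $M_j=\max\{M_{j-1},|P_j|\}$. Define $g_{-1}=\varepsilon$ and
$$g_s=\max\{M_{j-1},\ \varphi_s|P_j|\}\qquad(s\in I_j).$$
This sequence is nondecreasing and equals $M_j$ at the end of $I_j$. Its successive ratios are at most $e^\theta$, because each ramp starts at a value no larger than $\varepsilon$. Thus $\kappa_s=g_{s-1}/g_s$ is admissible.

Let $\mathbf f_s=F_s^\top\mathbf e_1$. If $P_j\ne0$, choose the matrices $O_s$ on the $j$-th turn so that $\mathbf f_s=P_j/|P_j|$ at the start of the ramp. For $\nu\ge2$, this takes at most $G_1$ plane rotations of angle at most $\theta$. For $\nu=1$, it takes one orthogonal matrix. Elsewhere take $O_s=I$. From time $t$ on, take $\kappa_s=1$ and $\beta_s=0$.

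The vector $v=(g_{t-1}\mathbf e_1,\omega)$ has norm at least one, and its adjoint sequence is $\lambda_{s+1}=g_s\mathbf e_1$. Subtracting (12) from the identity in (4) gives
$$Z_t^\top v=\varepsilon Y_0^\top\mathbf e_1+\sum_{j=1}^q\Sigma_j+\sum_{s<t}g_sD_s^\top\beta_s,\qquad\Sigma_j=\sum_{s\in I_j}D_s^\top E_s^\top(g_s\mathbf f_s-\varphi_sP_j).$$
On $I_j$ we have $|g_s\mathbf f_s-\varphi_sP_j|=g_s-\varphi_s|P_j|\le M_{j-1}$. Hence $\Sigma_j\in M_{j-1}\mathcal Z(J_j)$.

It remains to choose $\beta_s$ for $s<t$. For each $j$ there are two cases.

- If $M_{j-1}=\varepsilon$, then $|\Sigma_j|\le\varepsilon\sqrt L\,S$. Set $\beta^{(j)}=0$.
- Otherwise $M_{j-1}=|P_i|$ for some $i<j$. Then $g_s=M_{j-1}$ on $\Pi_i$, and $J_j\subset J_{i+1}$. By (11), there are vectors $\beta^{(j)}_s$, supported on $\Pi_i$ and of norm at most $\theta/q$, such that $\big|\Sigma_j+\sum_sg_sD_s^\top\beta^{(j)}_s\big|\le\varepsilon$.

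Take $\beta_s=\sum_j\beta_s^{(j)}$, which has norm at most $\theta$. Then
$$\sigma_{\min}(Z_t)\le|Z_t^\top v|\le\varepsilon\big(\|Y_0\|+q\sqrt L\,S\big).$$
Since $\varepsilon S\le e^{-\Gamma/2}$, this proves (ii). ∎

### B. Proof of Lemma 2

We treat both claims together. Let $\vartheta\in(0,1)$ be a small constant and $C_1\ge1$ a large one, both fixed below. Define integers $K$ and $b$ as follows.

- For the first claim, $K=q-1$ and $b=\nu+1+\lceil T^{1/q}\rceil$.
- For the second claim, $K=q-2$ and $b=\nu+1+\lceil(C_1\tau)^{1/(q-1)}\rceil$.

It suffices to construct a dither of level at least $e^{-Cb}$.

*I) The dither.* For $N\ge1$, call $[(N-1)b,Nb)$ *segment* $N$. For the first claim, only segments $N<b^K$ meet the horizon.

Let $\operatorname{rk}(N)$ be the largest $i\le q-2$ such that $b^i$ divides $N$. The *colour* of $N$ is $\operatorname{rk}(N)$ if this number is positive. Otherwise it is "even" or "odd", according to the parity of $N$. There are $q$ colours, and adjacent segments have different colours. This is a base-$b$ variant of the conflict-free colouring of intervals [19].

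Split the experiments into $q$ groups of size $m\nu$, one for each colour. Let $\operatorname{ds}(N)$ be the sum of the $K$ lowest base-$b$ digits of $N$, and put
$$U_N=\vartheta^{Kb-\operatorname{ds}(N)}\in[\vartheta^{Kb},1].$$
During segment $N$, only the group of its colour is dithered. That group receives the matrix $U_NE_s^\top$ at the last $\nu$ instants of the segment, and $(\vartheta/b)U_NE_s^\top$ at the earlier ones.

Regard the initial condition as segment $0$, with colour "even". Set $Y_0=U_0[I_n\ 0]$ in that group and $Y_0=0$ in the others.

*II) Isolating one segment.* Fix $t$ in segment $N$ and a unit vector $v=(\xi,\omega)$. Put $\varepsilon=|Z_t^\top v|$, and let $\Lambda_M=|\lambda_{Mb}|$ for $M<N$. Let $\mathbf c_M$ be the contribution of segment $M<N$ to the right side of the identity in (4). If $\vartheta\le1/(2a^3)$, then (4), (S1) and (S2) give
$$\frac{U_M\Lambda_M}{2a}\le|\mathbf c_M|\le2\sqrt\nu\,a^2U_M\Lambda_M,\qquad\Lambda_{M'}\le a\,e^{-(M-M')b/\tau}\Lambda_M\quad(M'\le M). \tag{13}$$

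Write $M'\preceq M$ if each of the $K$ lowest digits of $M'$ is at most the corresponding digit of $M$. Such an $M'\le M$ is determined by its $K$ digit deficits and by $j=\lfloor M/b^K\rfloor-\lfloor M'/b^K\rfloor\ge0$. Moreover, $M-M'\ge jb^K$.

For the first claim only $j=0$ occurs, and for the second $b^{K+1}\ge C_1\tau$. In both cases (13) yields
$$\sum_{M'<M,\ M'\preceq M}|\mathbf c_{M'}|\le2\sqrt\nu\,a^3U_M\Lambda_M\left(\frac{(1-\vartheta)^{-K}}{1-e^{-C_1}}-1\right)\le\frac{U_M\Lambda_M}{4a}.$$
We fix $\vartheta$ and $C_1$ so that the last inequality holds. Also by (13), $\sum_{M'<M}|\mathbf c_{M'}|\le Cb^K\Lambda_M$.

Call $M<N$ *visible* if no segment in $(M,N]$ has its colour. Call $M^-\le M$ a *predecessor* of $M$ if every $M'\in[M^-,M)$ with the colour of $M$ satisfies $M'\preceq M$.

If $M$ is visible, restrict (4) to the group of its colour. Only segments up to $M$ contribute there, so the preceding estimates give
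$$\Lambda_M\le C\vartheta^{-Kb}\big(\varepsilon+b^K\Lambda_{M^-}\big), \tag{14}$$
where the last term is absent if $M^-=0$.

*III) A short chain of visible segments.* Start from $M=N-1$, which is visible. If $M=0$, take $M^-=0$ and stop. Otherwise put $i=\max\{\operatorname{rk}(N),\operatorname{rk}(N-1)\}$. Given a pair $(M,i)$, define
$$M^-=0\quad\text{if }i=q-2,\qquad M^-=b^{i+1}\lfloor M/b^{i+1}\rfloor\quad\text{if }i<q-2 .$$
Stop if $M^-=0$. Otherwise continue with the pair $(M^-,\operatorname{rk}(M^-))$. The index $i$ increases strictly, so there are at most $q-1$ steps.

We check that $M^-$ is a predecessor of $M$. Number the digit positions from zero, and let $M'\in[M^-,M)$ have the colour of $M$. At each position from $i$ to $K-1$, the digit of $M'$ is at most that of $M$, by the definition of $M^-$. If $i\ge1$, the $i$ lower digits fall into one of two cases.

- If $i=\operatorname{rk}(M)$, those digits of $M'$ vanish, because $M'$ has the colour of $M$.
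- Otherwise $M=N-1$ and $i=\operatorname{rk}(N)$, so those digits of $M$ all equal $b-1$.

Thus $M'\preceq M$.

We also check that a nonzero $M^-$ is visible. By induction along the chain, it is the largest multiple of $b^{i+1}$ not exceeding $N-1$. The number $N$ is not such a multiple, because $\operatorname{rk}(N)\le i<q-2$. Every segment with the colour of $M^-$ is a multiple of $b^{i+1}$, so none lies in $(M^-,N]$.

Applying (14) along the chain gives $\Lambda_{N-1}\le e^{Cb}\varepsilon$. By (S1), $|\xi|\le a^b\Lambda_{N-1}$. Finally, $\|Y_t\|\le Cb^{K+1}$ by (6), and
$$\frac{\vartheta^{Kb+1}}b|\omega|\le|D_t^\top\omega|\le\varepsilon+\|Y_t\|\,|\xi| .$$
Hence $1=|v|\le e^{Cb}\varepsilon$. ∎

### C. Proof of Lemma 3

It suffices to treat $|v|=1$, since the case $|v|<1$ follows by scaling. Put $\chi=|\omega|/2$, and suppose for contradiction that $|Z^\top v|<\chi^p/R^{p-1}$.

Let $\mathcal V_j$ be the span of the first $j$ columns $z^1,\dots,z^j$, and let $\Pi_j$ be the orthogonal projector onto it. We show by induction that $\operatorname{dist}(z^j,\mathcal V_{j-1})\ge\chi$ for all $j$.

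Suppose this holds for the first $j\ge1$ columns. The product of their singular values is then at least $\chi^j$, so the smallest is at least $\chi^j/R^{j-1}$. Therefore
$$|\Pi_jv|\le|Z^\top v|\,R^{j-1}/\chi^j<(\chi/R)^{p-j}. \tag{15}$$
For $j<p$ this gives $|\Pi_jv|\le\chi$, which is also true for $j=0$. With $d=\omega/|\omega|$,
$$\operatorname{dist}((0,d),\mathcal V_j)\ge\langle v-\Pi_jv,(0,d)\rangle\ge2\chi-\chi=\chi .$$
By (7), $\operatorname{dist}(z^{j+1},\mathcal V_j)\ge\chi$, which completes the induction.

Thus $\mathcal V_p=\mathbb R^p$, and (15) with $j=p$ gives $|v|<1$. This is a contradiction. ∎

### D. Proof of Lemma 4

Put $C_0=a+2a\tau(a+2)$. Suppose that $|\tilde x_s|\le C_0\chi$ for $s\le t$, which is true for $t=0$. If $\Delta+\chi$ is small, all arguments up to time $t$ lie in the neighbourhoods of Assumption 1.

Since $\pi(\alpha_s,\mu_s+g_s,\alpha_s,s)=\mu_s+g_s$, expanding $\pi$ in its state argument gives the first formula for $s\le t$. Expanding $f$ about $(\alpha_s,\mu_s)$ gives the second. In both expansions, the derivatives differ from those along $\eta^\star$ by $O(\Delta+\chi)$.

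For small $c$, the remainders are at most $\chi$. By (S1) and (S2),
$$|\tilde x_{t+1}|\le a\chi+2a\tau(a\chi+\chi+\chi)=C_0\chi .$$
This closes the induction. ∎

### E. Proof of Lemma 5

*I) The inverse.* The equation $H\zeta=\mathbf b$ is solved by $x_0=\mathbf b_0$, $u_t=K_tx_t$ and $x_{t+1}=A_tx_t+\mathbf b_{t+1}$. By (S2) and Young's inequality, this defines a right inverse of $H$ with spectral norm at most $C$. Hence $HQ^{-1}H^\top\succeq cI$, and the block inversion formula gives $\|\mathcal M^{-1}\|\le C$. Also $\|\mathcal M\|\le C$.

Group the variables by time, so that $\mathcal M$ is symmetric and block tridiagonal. In the series
$$\mathcal M^{-1}=\frac{\mathcal M}{\|\mathcal M\|^2}\sum_{j\ge0}\Big(I-\frac{\mathcal M^2}{\|\mathcal M\|^2}\Big)^j ,$$
the $j$-th term has bandwidth at most $2j+1$ and norm at most $C(1-c)^j$.

For a small constant $\kappa>0$, define the submultiplicative norm
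$$\|X\|_{(\kappa)}=\max_t\sum_se^{\kappa|t-s|}\|X_{ts}\|\ \ge\ \|X\|_\infty .$$
The series shows that $\|\mathcal M^{-1}\|_{(\kappa)}\le C$. Since $\mathcal M(0,\boldsymbol\lambda^\star)=(-\nabla\ell(\eta^\star),0)$, we obtain $\|\boldsymbol\lambda^\star\|_\infty\le C$. The matrix $W$ is therefore block diagonal with bounded blocks. It follows that $\|\Xi\|_{(\kappa)}\le C_2$ for a constant $C_2$ and all $\gamma\le1$.

*II) Powers of $\Xi$.* From $\mathcal M\mathcal M^{-1}=I$ we get $HN=0$, and $\zeta^\top QN=\zeta^\top$ for $\zeta\in\ker H$. Thus $NQ$ is the $Q$-orthogonal projector onto $\ker H$.

On that space, $NW$ is self-adjoint for the $Q$-inner product, with Rayleigh quotient
$$\frac{\zeta^\top W\zeta}{\zeta^\top Q\zeta}\in[\Lambda^{-2},C_3]$$
for a constant $C_3\ge1$. With $\gamma^\star=1/C_3$ and $\gamma\le\gamma^\star$, we obtain $\|\Xi^j\|\le\Lambda(1-\gamma\Lambda^{-2})^j$.

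Splitting each block row at distance $r$ from the diagonal gives
$$\|\Xi^j\|_\infty\le(2r+1)\Lambda(1-\gamma\Lambda^{-2})^j+e^{-\kappa r}C_2^j .$$
Take $r$ to be a sufficiently large constant multiple of $j$. Both terms then decay geometrically, with constants independent of $T$. ∎
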